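# On domination by smoothed max-k-sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd's smoothed max-$k$-sum is an alternating sum of log-sum-exp terms, and can be evaluated in any Euclidean Jordan algebra. He left open whether it dominates every sum of $k$ of its $n$ arguments in the order of the associated symmetric cone. We show that it does so for all $n$ and $k$ if and only if the cone is a product of half-lines and second-order cones of dimension at most six. For second-order cones of dimension seven or more, the worst-case shortfall is finite, but is at least a constant times $k$ when $k$ is large and $n>k$. If the cone has an irreducible factor of rank at least three, the shortfall is unbounded for every $2\le k\le n-1$.

## 1 Introduction

For $y_1,\dots,y_n\in\mathbf R$ and $1\le k\le n$, let $M^k(y)$ be the largest sum of $k$ of the $y_i$'s. Todd [11] smooths this function with Gumbel noise. If $X_1,X_2,\dots$ are independent exponential random variables with mean 1, his smoothed max-$k$-sum is

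$$\bar M^k(y):=\mathbb E\,M^k(y_1-\ln X_1,\dots,y_n-\ln X_n)+k\,\mathbb E\ln X_1. \tag{1}$$

Theorem 1 of [11] evaluates this expectation. With $[n]:=\{1,\dots,n\}$, and indexing by the complements of the sets used there, the result is

$$\bar M^k(y)=\sum_{\emptyset\ne L\subseteq[n]}\gamma_{n-k}(|L|)\,\ln\Big(\sum_{i\in L}\exp(y_i)\Big). \tag{2}$$

Here $\gamma_j(l):=(-1)^{l-j-1}\binom{l-2}{j-1}$ for $l>j\ge1$, $\gamma_0(1):=1$, and $\gamma_j(l):=0$ otherwise.

Now let $E$ be a Euclidean Jordan algebra with unit $e$, and let $\succeq$ be the order defined by its symmetric cone (Faraut and Korányi [5]). We write $a\succ0$ if $a$ is in the interior of the cone. Since $\exp$ and $\ln$ are defined through spectral decompositions, (2) makes sense for $y_1,\dots,y_n\in E$. This extension is proposed in Section 4.1 of [11], which leaves open whether it has the basic property of a max-$k$-sum:

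$$\text{(domination)}\qquad \bar M^k(y)\succeq\sum_{i\in K}y_i\quad\text{whenever }|K|=k. \tag{3}$$

For scalars, (3) follows from (1). In any $E$ it is an identity for $k=n$, and Todd obtains it for $k=1$ from the operator monotonicity of the logarithm (Korányi [7]). For all other $k$, (2) has coefficients of both signs.

We determine the cones to which (3) extends. To measure its failure, define the *defect*

$$D(E;n,k):=\inf\Big\{t\ge0:\ \bar M^k(y)+te\succeq\sum_{i\in K}y_i\ \text{ for all }y\in E^n,\ |K|=k\Big\}\in[0,\infty].$$

Irreducible symmetric cones fall into three classes:

- For the half-line and second-order cones of dimension at most six, the defect is zero for all $n$ and $k$.
- For second-order cones of dimension at least seven, it is finite, but at least $\kappa k$ whenever $n>k\ge k_0$. Here $\kappa>0$ and $k_0$ are absolute constants.
- For cones of rank at least three, it is infinite whenever $2\le k\le n-1$.

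Thus domination is not decided by the rank alone. It holds for $2\times2$ Hermitian matrices over the reals, the complex numbers and the quaternions, and fails over the octonions.

We know of no earlier result on (3) for noncommuting arguments and $1<k<n$. The inequalities closest in form are those of Hlawka type, which also involve alternating sums over subsets. See Berndt and Sra [2] for tensor powers of positive definite matrices, and Serre [10] for the Lorentz pseudo-norm on the second-order cone. Samakhoana and Grimmer [8] give a different kind of limit on smoothing, namely lower bounds on the error of smooth approximations to the scalar maximum.

Section 2 proves a convexity property of the scalar function $\bar M^k$, using the Lorentzian polynomials of Brändén and Huh [3]. Section 3 converts this into domination in dimension at most six. The tool is a form of the Weyl functional calculus (Anderson [1]), which we show is positive on nonnegative convex functions in these dimensions. Section 4 constructs examples in dimension seven and bounds the defect for all second-order cones. Section 5 treats higher rank and completes the classification.

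## 2 The scalar formula

We begin with some elementary facts.

**Proposition 1** *Let $1\le k\le m\le n$.*

*(a) The coefficients in (2) sum to $k$, and their absolute values sum to at most $2^{k-1}\binom n{k-1}$.*

*(b) For any vector-valued function $G$ on the subsets of $[m]$,*
$$\sum_{L\subseteq[n]}\gamma_{n-k}(|L|)\,G(L\cap[m])=\sum_{L\subseteq[m]}\gamma_{m-k}(|L|)\,G(L).$$

*(c) If $y_{m+1}=\dots=y_n=-te$, then $\bar M^k(y_1,\dots,y_n)\to\bar M^k(y_1,\dots,y_m)$ as $t\to\infty$.*

**Proof:** Adding 1 to all scalar arguments increases (1) by $k$, and increases (2) by the sum of its coefficients. A set of cardinality $n-i$ has a nonzero coefficient only if $i<k$, and its absolute value is then at most $\binom{n-i}{k-1-i}$. Since $\binom ni\binom{n-i}{k-1-i}=\binom n{k-1}\binom{k-1}i$, we obtain (a).

Pascal's identity gives $\gamma_j(l)+\gamma_j(l+1)=\gamma_{j-1}(l)$ for $j\ge1$ and $l\ge0$. Removing the indices $n,n-1,\dots,m+1$ in turn proves (b).

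Every $L$ with a nonzero coefficient has $|L|>n-k$, and so meets $[m]$. Hence (c) follows from (b) and the continuity of $\ln$ on the interior of the cone. □

Next we consider the effect of appending one argument. Let

$$h(s):=\int_0^s\frac{1-\exp(-t)}{t}\,dt=\mathbb E\,\big(\ln(s/X_1)\big)_+,$$

where $t_+:=\max(t,0)$. Note that $0<h'\le1$. For $a\in\mathbf R^m_{++}$ with $m\ge k$, let $T(a)$ be the $k$th smallest of $X_1/a_1,\dots,X_m/a_m$, and set

$$H(a):=\mathbb E\,h(T(a)).$$

**Proposition 2** *(a) For $a\in\mathbf R^m_{++}$ and $c>0$,*
$$\bar M^k(\ln a_1,\dots,\ln a_m,\ln c)-\bar M^k(\ln a_1,\dots,\ln a_m)=H(a/c).$$

*(b) $H$ is smooth, nonnegative and convex on $\mathbf R^m_{++}$.*

For (b) we use the following result. A set $J$ of nonnegative integer vectors with equal coordinate sums is *M-convex* if, whenever $\nu,\nu'\in J$ and $\nu_i>\nu_i'$, there is a $j$ with $\nu_j<\nu_j'$ such that moving one unit of $\nu$ from coordinate $i$ to coordinate $j$ gives an element of $J$. By Theorems 3.10 and 2.30 of [3], if $J$ is nonempty and M-convex, then $\sum_{\nu\in J}x^\nu/\nu!$ is log-concave on the positive orthant.

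**Proof:** Appending a number to a list increases its max-$k$-sum by the positive part of the difference between that number and the $k$th largest entry. In (1), this increase is $(\ln(cT(a)/X_{m+1}))_+$. Since $cT(a)=T(a/c)$, taking expectations gives (a).

Clearly $H\ge0$, and it is smooth by (a) and (2). For convexity, we first show that $P(x):=\Pr(T(x)\le1)$ is log-concave. This is the probability that at least $k$ of $m$ independent Poisson variables with means $x_i$ are nonzero. Thus

$$P(x)=\exp\Big(-\sum_i x_i\Big)\sum_{\nu\in I}\frac{x^\nu}{\nu!},$$

where $I$ consists of the nonnegative integer $m$-vectors with at least $k$ nonzero entries.

For $N\ge k$, let $J_N$ consist of the nonnegative integer vectors $(\nu_0,\nu_1,\dots,\nu_m)$ with sum $N$ and $(\nu_1,\dots,\nu_m)\in I$. We check that it is M-convex. Suppose $\nu,\nu'\in J_N$ and $\nu_i>\nu'_i$. If decreasing $\nu_i$ by one leaves at least $k$ of the coordinates $1,\dots,m$ nonzero, any $j$ with $\nu_j<\nu'_j$ will do. Otherwise $i\ge1$, $\nu_i=1$, $\nu'_i=0$, and $\nu$ has exactly $k$ nonzero coordinates in $[m]$. Then some $j\in[m]$ has $\nu_j=0<\nu'_j$, and we use this $j$.

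So the polynomial $\sum_{\nu\in J_N}x^\nu/\nu!$ is log-concave. Setting $x_0=N$ and multiplying by $N!/N^N$ shows that

$$\sum_{\nu\in I,\ |\nu|\le N}\frac{N!}{(N-|\nu|)!\,N^{|\nu|}}\,\frac{x^\nu}{\nu!}$$

is log-concave, where $|\nu|:=\sum_i\nu_i$. The first fraction is at most 1 and tends to 1 as $N\to\infty$. Hence $P$ is log-concave.

For $0<\theta<1$, let $1/g_\theta(a)$ be the $\theta$-quantile of $T(a)$. The function $g_\theta$ is positive and homogeneous of degree one, and the set $\{g_\theta\ge1\}=\{P\ge\theta\}$ is convex. Therefore $g_\theta$ is concave. The function $g\mapsto h(1/g)$ has derivative $-(1-\exp(-1/g))/g$, so it is decreasing and convex. It follows that

$$H(a)=\int_0^1h\big(1/g_\theta(a)\big)\,d\theta$$

is convex. □

## 3 Second-order cones of dimension at most six

Let $E_p:=\mathbf R^{1+p}$, ordered by the second-order cone. To $a=(\xi;\bar a)\in E_p$ we associate the affine function

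$$a[x]:=\xi+\bar a^Tx$$

on the closed Euclidean unit ball of $\mathbf R^p$. Then $a\succeq0$ iff $a[w]\ge0$ for all unit vectors $w$. The trace of $a$ is $2\xi$. If $a\succ0$ and $\bar a=\rho u$ with $\|u\|=1$, then

$$(\ln a)[w]=\frac{1+w^Tu}2\ln(\xi+\rho)+\frac{1-w^Tu}2\ln(\xi-\rho). \tag{4}$$

For $p\le p'$, $E_p$ is a subalgebra of $E_{p'}$ with the same unit, so in this section we can take $p=5$.

We wish to recover $\ln a$ linearly from the scalar function $\ln(a[x])$. Let $R:=x^T\nabla$. For $f$ smooth on the closed unit ball of $\mathbf R^5$, define

$$\Lambda(f):=\text{the average of }\tfrac13(R+1)(R+3)f\text{ over the unit sphere.}$$

This functional is familiar from the solution of the wave equation in five space dimensions (Evans [4], Section 2.4). Part (b) below identifies it with the Weyl calculus; compare Schwonnek and Werner [9], Section IV, for the Pauli matrices. Part (c) is where the dimension matters.

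**Proposition 3** *Let $u\in\mathbf R^5$ be a unit vector, and write $x=zu+v$ with $v\perp u$.*

*(a) (slicing) Let $\nabla_v^2$ be the Laplacian in $v$, and let $A_z$ denote the average over $\|v\|^2=1-z^2$. Then*
$$\Lambda(f)=\frac{f(u)+f(-u)}2+\frac14\int_{-1}^1A_z(\nabla_v^2f)\,dz.$$

*(b) (representation) For $a\succ0$ and $\|w\|=1$,*
$$(\ln a)[w]=\Lambda\big((1+w^Tx)\ln(a[x])\big).$$

*(c) (positivity) If $b\succeq0$ and $f$ is nonnegative and convex, then $\Lambda(b[x]f(x))\ge0$.*

*(d) (Lorentz invariance) For $s\in\mathbf R$, let*
$$d_s(x):=\cosh s+z\sinh s,\qquad S_s(x):=\frac{(z\cosh s+\sinh s)u+v}{d_s(x)}.$$
*Then $\Lambda(f\circ S_s)=\Lambda(f)$.*

**Proof:** Both sides of (a) are continuous in the $C^2$ norm and invariant under orthogonal transformations of $v$. So it suffices to take $f=z^j\|v\|^{2l}$. Both sides vanish for odd $j$. For even $j$, put $t:=(j+1)/2$. On the unit sphere $z$ has density $\frac34(1-z^2)$, and $Rf=(j+2l)f$. Hence, with $B$ the beta function,

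$$\Lambda(f)=(t+l)(t+l+1)B(t,l+2).$$

This is 1 if $l=0$, and $l(l+1)B(t,l)$ if $l\ge1$. The right-hand side of (a) has the same values, since $v$ ranges over a four-dimensional space and so $\nabla_v^2\|v\|^{2l}=4l(l+1)\|v\|^{2l-2}$.

For (b), choose $u$ with $\bar a=\rho u$. The function $(1+w^Tx)\ln(a[x])$ is affine in $v$ for each $z$, so (a) reduces to (4).

For (c), choose $u$ so that $b[x]$ depends only on $z$. Then $\nabla_v^2(b[x]f)=b[x]\nabla_v^2f\ge0$, and every term in (a) is nonnegative.

The maps $S_s$ form a one-parameter group of diffeomorphisms of the ball, with generator $Z:=u^T\nabla-(u^Tx)R$. Thus $\frac d{ds}\Lambda(f\circ S_s)=\Lambda(Z(f\circ S_s))$, and for (d) it suffices to show that $\Lambda(Zf)=0$ for all smooth $f$. Polynomials are dense in the $C^3$ norm and are spanned by powers of linear forms. So we may take $f=(w^Tx)^j$ with $\|w\|=1$ and $j\ge1$. Then

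$$Zf=j(u^Tw)(w^Tx)^{j-1}-j(u^Tx)(w^Tx)^j.$$

This is affine on each hyperplane orthogonal to $w$ and vanishes at $\pm w$. Part (a), with $w$ in place of $u$, gives $\Lambda(Zf)=0$. □

The function $H(a/c)$ need not be convex when $c$ varies, but $cH(a/c)$ is. We therefore extend (c).

**Proposition 4** *Let $c\succ0$ in $E_5$. Suppose $\phi$ is smooth and nonnegative on the unit ball, and $c[x]\phi(x)$ is convex there. Then $\Lambda((1+w^Tx)\phi)\ge0$ for every unit vector $w$.*

**Proof:** Let $f(x):=c[x]\phi(x)$ and $b_t:=tc+(1-t)e\succ0$ for $0\le t\le1$. The Feynman parameter identity $1/c[x]=\int_0^1b_t[x]^{-2}\,dt$ gives

$$\Lambda\big((1+w^Tx)\phi\big)=\int_0^1\Lambda\Big(\frac{(1+w^Tx)f(x)}{b_t[x]^2}\Big)\,dt.$$

Fix $t$, and write $b_t=\beta(\cosh s;-(\sinh s)u)$ with $\beta>0$ and $\|u\|=1$. Direct substitution gives $b_t[S_s(x)]=\beta/d_s(x)$. By Proposition 3(d), the integrand equals

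$$\beta^{-2}\Lambda\Big(\big\{d_s(x)(1+w^TS_s(x))\big\}\,\big\{d_s(x)f(S_s(x))\big\}\Big).$$

The first factor in braces is affine and nonnegative on the ball. The second is nonnegative, and it is convex because it is the perspective of $f$ composed with an affine map. Proposition 3(c) now applies. □

We obtain domination in a stronger form.

**Theorem 1** *Let $p\le5$ and $1\le k\le m$. For all $y_1,\dots,y_{m+1}\in E_p$,*
$$\bar M^k(y_1,\dots,y_{m+1})\succeq\bar M^k(y_1,\dots,y_m).$$
*Consequently $D(E_p;n,k)=0$ for all $1\le k\le n$.*

**Proof:** Take $p=5$, and let $a_i:=\exp(y_i)$ for $i\le m$ and $c:=\exp(y_{m+1})$. The difference of the two sides is a linear combination of logarithms of sums of these elements, and $a\mapsto a[x]$ is linear. By Propositions 3(b) and 2(a), the value of this difference at a unit vector $w$ is $\Lambda((1+w^Tx)\phi)$, where

$$\phi(x):=H\Big(\frac{a_1[x]}{c[x]},\dots,\frac{a_m[x]}{c[x]}\Big).$$

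By Proposition 2(b), $\phi$ is smooth and nonnegative. Also $c[x]\phi(x)$ is convex, being the perspective of $H$ composed with an affine map. Proposition 4 proves the inequality.

To deduce (3), start from the list $(y_i)_{i\in K}$, whose smoothed max-$k$-sum is $\sum_{i\in K}y_i$, and append the remaining arguments one at a time. □

**Examples.** The $2\times2$ real, complex and quaternionic Hermitian matrices form the algebras $E_2$, $E_3$ and $E_5$. Let $A_1,\dots,A_n$ be positive definite matrices of one of these kinds. For $k=n-1$, the theorem gives

$$\sum_{\emptyset\ne L\subseteq[n]}(-1)^{|L|+1}\ln\Big(\sum_{i\in L}A_i\Big)\preceq\ln A_j\quad\text{for every }j.$$

For $n=3$ and $j=3$, this reads

$$\ln A_1+\ln A_2+\ln(A_1+A_2+A_3)\preceq\ln(A_1+A_2)+\ln(A_1+A_3)+\ln(A_2+A_3).$$

Theorem 4 below shows that the last inequality is false for $3\times3$ matrices.

## 4 Second-order cones of higher dimension

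### 4.1 A lower bound

For $p=5$, the trace of a combination of logarithms was recovered from the corresponding scalar function by taking two derivatives. For $p=6$ it takes a derivative of order $5/2$, whose sign is not controlled by convexity. We will show that a convex kink just inside the unit sphere makes the trace negative.

We first build the kink. In this subsection $m=k$, so that $T(a)=\max_iX_i/a_i$. The letter $C$ and the $O(\cdot)$ notation refer to absolute constants.

**Proposition 5** *For each $0<\eta\le1/2$ there is a number $A_\eta>0$ with the following property. If $0<\delta\le\eta$ and $k\ge A_\eta\delta^{-5/2}$, there are $a_1,\dots,a_k\succ0$ in $E_6$ such that, for all $\|x\|\le1$,*

$$H(a_1[x],\dots,a_k[x])=h(1)+h'(1)\,\eta\,u_+ +O(\eta^2),\qquad\text{where } u:=\frac{\|x\|^2-1+\delta}{\delta}. \tag{5}$$

**Proof:** Let $w_1,\dots,w_N$ be a maximal $\sqrt{\eta\delta}$-separated set of unit vectors in $\mathbf R^6$. Every unit vector is within $\sqrt{\eta\delta}$ of some $w_j$. Comparing areas on the sphere shows that a ball of radius $t\ge\sqrt{\eta\delta}$ contains at most $C(t/\sqrt{\eta\delta})^5$ of the $w_j$'s. In particular, $N\le C(\eta\delta)^{-5/2}$.

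Define $b_0:=e$ and $b_1,\dots,b_N\succ0$ by

$$b_j[x]:=1-\eta+\frac{2\eta}\delta(1-w_j^Tx).$$

Fix $x$ in the ball, and put $r:=\|x\|$ and $g:=\min_{0\le j\le N}b_j[x]\in[1/2,1]$. Using $2(1-r)=(1-r^2)+(1-r)^2$, we find

$$\min_{j\ge1}b_j[x]=1-\eta u+\frac{\eta(1-r)^2}\delta+\epsilon,\qquad0\le\epsilon\le\eta^2.$$

If $u\le0$, then $g=1$. If $u>0$, then $1-r\le\delta\le\eta$, so $1-\eta u\le g\le1-\eta u+2\eta^2$. In both cases,

$$h(1/g)=h(1)+h'(1)\,\eta\,u_+ +O(\eta^2). \tag{6}$$

Also $b_j[x]\ge(\eta/\delta)\|w_j-x\|^2$ for $j\ge1$. Grouping the $w_j$'s by their distance from $x$ in steps of $\sqrt{\delta/\eta}$ gives

$$\sum_{j=0}^N\exp(-b_j[x])\le1+C\sum_{l\ge1}(l/\eta)^5\exp(-(l-1)^2)\le C\eta^{-5}. \tag{7}$$

Note that this bound is independent of $\delta$.

Let $\mu\ge2$ be an integer to be chosen, and suppose $k\ge\mu(N+1)$. Let the list $a_1,\dots,a_k$ contain $\mu$ copies of $(\ln\mu)b_j$ for each $0\le j\le N$, and fill the remaining places with $(k\ln\mu)e$. Write $T:=\max_iX_i/a_i[x]$.

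Considering only the $\mu$ copies for an index attaining $g$, we have for $0<s<1$

$$\Pr(gT<1-s)\le(1-\mu^{s-1})^\mu\le\exp(-\mu^s)\le\mu^{-s}.$$

For $s>0$, the union bound and $g\le\min(1,b_j[x])$ give

$$\Pr(gT>1+s)\le\sum_{j=0}^N\mu^{1-(1+s)b_j[x]/g}+k\mu^{-(1+s)k/g}\le\sum_{j=0}^N\mu^{-sb_j[x]}+k\mu^{-sk}.$$

Integrate these bounds in $s$, replacing the second by 1 for $s\le1/\ln\mu$. Since $b_j[x]\ge1/2$, (7) yields

$$\mathbb E|gT-1|\le\frac{3+2\sum_j\exp(-b_j[x])}{\ln\mu}\le\frac{C\eta^{-5}}{\ln\mu}.$$

Choose $\mu$, depending only on $\eta$, to make this at most $\eta^2$. As $h$ is 1-Lipschitz and $g\ge1/2$, we get $|\mathbb E\,h(T)-h(1/g)|\le2\eta^2$, and (6) gives (5). Finally, $\mu(N+1)\le A_\eta\delta^{-5/2}$ for a suitable $A_\eta$. □

**Theorem 2** *There are absolute constants $\kappa>0$ and $k_0$ such that, whenever $p\ge6$ and $n>k\ge k_0$, some $y_1,\dots,y_n\in E_p$ satisfy*
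$$\tfrac12\,\mathrm{trace}\Big(\bar M^k(y)-\sum_{i=1}^ky_i\Big)\le-\kappa k.$$
*In particular, $D(E_p;n,k)\ge\kappa k$.*

**Proof:** It suffices to treat $p=6$. By Proposition 1(c), we may also assume $n=k+1$, at the cost of halving $\kappa$.

We first fix a test function for Abel inversion. Let $\chi\ge0$ be smooth, with compact support in $(0,1)$ and integral 1, and put

$$\lambda(u):=-\int_u^\infty\chi'''(s)(s-u)^{-1/2}\,ds.$$

This function is bounded and vanishes for $u\ge1$. Three integrations by parts show that it is $O(|u|^{-7/2})$ as $u\to-\infty$, so it is integrable. Exchanging the order of integration and integrating by parts, we obtain, for every real $t$,

$$\int_t^\infty\lambda(u)(u-t)^{3/2}\,du=-\frac{3\pi}8\int_t^\infty\chi'''(s)(s-t)^2\,ds=\frac{3\pi}4\chi(t). \tag{8}$$

In the same way,

$$\int_0^1\lambda(u)\,u\,du=-\frac43\int_0^1\chi'''(s)s^{3/2}\,ds=-\frac12\int_0^1\chi(s)s^{-3/2}\,ds\le-\frac12. \tag{9}$$

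Now take the $a_i$'s of Proposition 5, with $\eta$ and $\delta$ to be chosen. For $a=(\xi;\bar a)$ and $0\le r\le1$, write $a^{(r)}:=(\xi;r\bar a)$. This map is linear, fixes $e$, and preserves the interior of the cone. Our example will be one of the lists

$$y(r):=\big(\ln a_1^{(r)},\dots,\ln a_k^{(r)},0\big).$$

Let

$$\psi(r):=\tfrac12\,\mathrm{trace}\Big(\bar M^k(y(r))-\sum_{i=1}^ky_i(r)\Big)-h(1),$$

and let $\Psi(r)$ be the average of $H(a_1[x],\dots,a_k[x])-h(1)$ over the sphere $\|x\|=r$.

The absolute value of a coordinate of a uniformly distributed unit vector in $\mathbf R^6$ has density $\frac{16}{3\pi}(1-s^2)^{3/2}$ on $[0,1]$. So for any $a\succ0$, the average of $\ln(a[x])$ over $\|x\|=r$ is

$$\frac{16}{3\pi}\int_0^1\tfrac12\,\mathrm{trace}\big(\ln a^{(rs)}\big)(1-s^2)^{3/2}\,ds.$$

Applying this to each logarithm, and using Proposition 2(a) with $c=1$, we get

$$\Psi(r)=\frac{16}{3\pi}\int_0^1\psi(rs)(1-s^2)^{3/2}\,ds.$$

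Equivalently, for $0\le\tau\le1$,

$$\tau^2\Psi(\sqrt\tau)=\frac8{3\pi}\int_0^\tau\frac{\psi(\sqrt\sigma)}{\sqrt\sigma}(\tau-\sigma)^{3/2}\,d\sigma.$$

Put $\tau_u:=1-\delta+\delta u$, and substitute $\tau=\tau_u$ and $\sigma=\tau_t$. Multiplying by $\lambda(u)$, integrating, and using (8) gives

$$\int_{1-1/\delta}^1\lambda(u)\,\tau_u^2\,\Psi(\sqrt{\tau_u})\,du=2\delta^{5/2}\int_0^1\chi(t)\,\frac{\psi(\sqrt{\tau_t})}{\sqrt{\tau_t}}\,dt. \tag{10}$$

We have $0\le\tau_u\le1$ throughout, and $\tau_u\ge1-\eta$ for $u\ge0$. Hence (5) implies

$$\tau_u^2\,\Psi(\sqrt{\tau_u})=h'(1)\,\eta\,u_+ +O(\eta^2).$$

By (9) and the integrability of $\lambda$, the left-hand side of (10) is at most $-h'(1)\eta/2+C\eta^2$. Since $h'(1)>1/2$, we can fix an absolute $\eta\in(0,1/2]$ for which this is at most $-\eta/4$. Then (10) provides an $r\in[\sqrt{1-\delta},1]$ with $\psi(r)/r\le-\eta\delta^{-5/2}/8$, and so with

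$$\psi(r)\le-\eta\delta^{-5/2}/16.$$

Finally, choose $\delta:=(A_\eta/k)^{2/5}$, which is at most $\eta$ for large $k$. The half-trace for $y(r)$ is then at most $h(1)-\eta k/(16A_\eta)$, and the theorem follows. □

### 4.2 An upper bound

Theorem 1 also limits the failure in higher dimensions, because any list can be replaced by one in $E_3$ at a bounded cost.

**Theorem 3** *For all $p$ and all $1\le k\le n$,*
$$D(E_p;n,k)\le2^{k-1}\binom n{k-1}\ln(4n^6).$$

**Proof:** If $p\le5$ or $n\le5$, the arguments lie in a copy of some $E_{p'}$ with $p'\le5$, and Theorem 1 applies. So assume $p,n\ge6$. Fix a unit vector $w\in\mathbf R^p$, and write

$$a_i:=\exp(y_i)=(\xi_i;z_iw+\rho_iv_i),$$

with $\rho_i\ge0$ and $v_i$ a unit vector orthogonal to $w$.

Embed the span of the $v_i$'s isometrically in $\mathbf R^n$. A coordinate of a uniformly distributed unit vector in $\mathbf R^n$ has density at most $\sqrt n/2$. By the union bound over pairs, there is therefore a unit vector $\theta$ with

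$$|\theta^T(v_i-v_j)|\ge\|v_i-v_j\|/n^3\quad\text{for all }i,j.$$

Let $v_i':=(\cos\theta^Tv_i,\sin\theta^Tv_i)$. Since $|\theta^Tv_i|\le1$,

$$\frac{\|v_i-v_j\|}{2n^3}\le\|v_i'-v_j'\|\le\|v_i-v_j\|.$$

Set $a_i':=(\xi_i;z_i,\rho_iv_i')\in E_3$ and $w':=(1,0,0)$. Then $a_i'\succ0$.

Write $\det(\xi;\bar a):=\xi^2-\|\bar a\|^2$ and $a_L:=\sum_{i\in L}a_i$, and define $a'_L$ likewise. We have

$$\det a_L=\sum_{i,j\in L}\Big((\xi_i\xi_j-z_iz_j-\rho_i\rho_j)+\tfrac12\rho_i\rho_j\|v_i-v_j\|^2\Big).$$

The first term of each summand is positive by the Cauchy–Schwarz inequality. The same formula with $v_i'$ in place of $v_i$ gives $\det a_L'$. Hence

$$1\le\frac{\det a_L}{\det a_L'}\le4n^6, \tag{11}$$

with equality on the left if $|L|=1$.

For $a=(\xi;\bar a)\succ0$, put $z:=\bar a^Tw$ and $\Delta:=\det a$. The resolvent formula for the logarithm reads

$$(\ln a)[w]=\int_0^\infty\Big(\frac1{1+t}-\frac{\xi+t-z}{\Delta+2\xi t+t^2}\Big)\,dt.$$

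Since $0\le\xi+t-z\le2(\xi+t)$, the derivative of the right-hand side with respect to $\Delta$ lies between 0 and $1/\Delta$. The pairs $(a_L,w)$ and $(a_L',w')$ have the same $\xi$ and $z$. So (11) gives

$$0\le(\ln a_L)[w]-(\ln a_L')[w']\le\ln(4n^6),$$

and the difference is zero if $|L|=1$. Now apply Theorem 1 to the list $(\ln a_i')$, evaluate at $w'$, and use Proposition 1(a). □

## 5 General symmetric cones

### 5.1 Rank at least three

In [11] the accuracy of the smoothing is controlled by using $\bar M^k_\alpha(y):=\alpha\bar M^k(y/\alpha)$ for small $\alpha>0$. In rank three or more, domination fails by an amount that does not vanish with $\alpha$. The limit of soft maxima used below is an elementary instance of the spectral-order limits studied by Kato [6].

**Theorem 4** *Let $E$ be simple of rank $q\ge3$, let $2\le k\le n-1$, and put $d:=\min(q,n-k+2)$. For every $\epsilon>0$ there are $y_1,\dots,y_n$ with $0\preceq y_i\preceq e$ such that $\lim_{\alpha\downarrow0}\bar M^k_\alpha(y)$ exists and has an eigenvalue less than*
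$$k-\binom{k+d-2}{k-1}+\epsilon.$$
*In particular, $D(E;n,k)=\infty$.*

**Proof:** By the classification in [5], $E$ is an algebra of $q\times q$ Hermitian matrices, and so contains the real symmetric $q\times q$ matrices. We work with these, and regard $\mathbf R^d$ as a coordinate subspace of $\mathbf R^q$.

Let $m:=k+d-2\le n$ and $t>0$. For $i\le m$, let $y_i$ be the orthogonal projection onto the line through

$$v_i:=(1,i,\dots,i^{d-2},t\,i^{d-1})\in\mathbf R^d.$$

For $i>m$, let $y_i:=0$. For $L\subseteq[m]$, let $\Pi_L$ be the orthogonal projection onto the span of $\{v_i:i\in L\}$. For nonempty $L\subseteq[n]$, as $\alpha\downarrow0$,

$$\alpha\ln\sum_{i\in L}\exp(y_i/\alpha)=\alpha\ln\Big(|L|e+(\exp(1/\alpha)-1)\sum_{i\in L}y_i\Big)\longrightarrow\Pi_{L\cap[m]}.$$

By Proposition 1(b),

$$\lim_{\alpha\downarrow0}\bar M^k_\alpha(y)=\sum_{L\subseteq[m]}\gamma_{d-2}(|L|)\,\Pi_L. \tag{12}$$

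The coefficients here sum to $k$. They vanish for $|L|<d-1$ and equal 1 for $|L|=d-1$.

Any $d$ of the $v_i$'s span $\mathbf R^d$, by the Vandermonde determinant. So the $(d,d)$ entry of $\Pi_L$ is 1 for $|L|\ge d$. At $t=0$, any $d-1$ of the $v_i$'s form a basis of $\mathbf R^{d-1}$. So for $|L|=d-1$ this entry tends to 0 as $t\downarrow0$. Hence the $(d,d)$ entry of (12) tends to

$$k-\binom m{d-1}=k-\binom{k+d-2}{k-1},$$

which proves the first claim.

Since $d\ge3$, this number is at most $k-\binom{k+1}2<0$. For small fixed $t$, the least eigenvalue of $\bar M^k(y/\alpha)$ therefore tends to $-\infty$ as $\alpha\downarrow0$, while every sum of the $y_i/\alpha$ is positive semidefinite. Thus the defect is infinite. □

When $q\ge n-k+2$, these examples approach the value $k-\binom n{k-1}$. For fixed $k$, this is the worst possible order in $n$. Indeed, if $0\preceq y_i\preceq e$, each $\alpha\ln\sum_{i\in L}\exp(y_i/\alpha)$ has its eigenvalues in $[0,1+\alpha\ln n]$. By Proposition 1(a), no eigenvalue of $\bar M^k_\alpha(y)$ is then below $-2^{k-1}\binom n{k-1}(1+\alpha\ln n)$.

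### 5.2 The classification

**Theorem 5** *Let $E$ be a Euclidean Jordan algebra. Domination (3) holds in $E$ for all $n$, $k$ and $y$ if and only if its cone is a product of half-lines and second-order cones of dimension at most six. Otherwise, one of the following holds.*

*(a) All simple factors of $E$ have rank at most two, and one has dimension at least seven. Then $D(E;n,k)$ is finite for all $n$ and $k$, and is at least $\kappa k$ for $n>k\ge k_0$.*

*(b) Some simple factor has rank at least three. Then $D(E;n,k)=\infty$ for all $2\le k\le n-1$.*

**Proof:** The algebra $E$ is a product of simple algebras, each of which is $\mathbf R=E_0$, some $E_p$ with $p\ge2$, or of rank at least three [5]. Both (2) and the order act factor by factor, so the defect of $E$ is the largest defect of a factor. Now apply Theorems 1–4. □

### 5.3 Final notes

For a product of second-order cones of any dimensions, $\bar M^k_\alpha(y)+\alpha D(E;n,k)e$ dominates all $k$-sums. By Theorem 3, this correction tends to zero with $\alpha$, uniformly in $y$ and in the dimensions. Theorem 4 rules out such a correction for semidefinite cones of order at least three when $2\le k\le n-1$, even for bounded arguments. If domination is needed there, one can use $\ln\sum_{|K|=k}\exp(\sum_{i\in K}y_i)$, which has it by operator monotonicity but differs from (1) already for scalars.

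Two quantitative questions remain for second-order cones of dimension at least seven. We have not estimated $k_0$, and do not know the smallest $k$ for which domination fails. We also do not know the true growth of the defect between the bounds of Theorems 2 and 3.
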